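\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Relaxation or chaos in undirected mean-field networks of two-state units: a classification of activation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heterogeneous mean-field equations of excitable two-state units on undirected networks with finitely many degree classes. A resting unit is activated at a rate which is a positive $C^2$ function of its input with positive derivative. The time spent in the excited state has an arbitrary distribution with finite mean. We determine all activation laws that rule out collective oscillations on every such network. For the Arrhenius law, every solution approaches the set of steady states. For the Glauber (logistic) law the same holds if the coupling matrix is positive semidefinite, as it is for uncorrelated networks. Conversely, for every law other than the Arrhenius law, suitable purely excitatory correlated networks of identical units with a long fixed waiting time oscillate forever from an open set of initial data. The rescaled amplitudes of these weak oscillations can follow, up to small errors per unit time, any prescribed flow in a trapping region, and they can be chaotic. Except for the Glauber law, the coupling matrix can be chosen positive definite. All this occurs although no steady state can undergo a Hopf bifurcation.
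\end{abstract}

\section{Introduction}
\label{sec:intro}

Units that jump at random between a few discrete states are among the simplest models of excitable elements. A central question about them is which ingredients a population needs in order to produce a macroscopic rhythm.

A cycle of three states is known to be sufficient \cite{Prager,Wood,Painchaud}. With two states, oscillations have been obtained from delayed feedback \cite{Kouvaris}, from waiting times that depend on the state of the ensemble \cite{Escaff,DaiPra}, and from opposing interactions between two populations \cite{Collet}. Discontinuous periodic solutions exist if the units are coupled through their instantaneous firing rate instead of their state \cite{Caceres}.

Christ, Sonnenschein and Schimansky-Geier \cite{Christ} studied a model with none of these ingredients. Their units sit on an undirected network. They are activated by excited neighbors at an Arrhenius rate and return to rest after a waiting time which the network does not influence. For uncorrelated networks with two degrees they found up to three stable steady states. They also asserted that stable oscillations, cluster synchronization and chaos cannot occur, on the grounds that all interactions tend to align the units. They named correlated networks as an open problem.

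Classical results support this assertion in two special cases. For an exponential waiting time the mean-field equations are cooperative differential equations, which have no attracting cycles \cite{Hirsch}. For a single degree they reduce to a scalar integral equation of a type whose solutions settle down \cite{CookeYorke,Londen}. With a general waiting time and several degrees neither argument applies. In particular there is no comparison principle, because a unit that is excited earlier also returns earlier.

In this paper the question is decided at the mean-field level, for networks with arbitrary degree correlations. The assertion of \cite{Christ} is true for the Arrhenius law, but alignment is not the reason for it. The Arrhenius law enforces relaxation even if some links are inhibitory. Every other smooth increasing law, in the sense of Section~\ref{sec:ME}, permits sustained oscillations and chaos on suitable purely excitatory networks. If only positive semidefinite coupling matrices are admitted, exactly one further law enforces relaxation, namely the Glauber law.

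Several tools are adapted from other settings. For the Arrhenius law, the Lyapunov functional is of the entropy type used for loss networks \cite{Tibi}, many-server queues \cite{Atar} and, most closely, reaction systems with delays \cite{Liptak}. The Glauber law needs additional terms. The converse is the main part of the work. It views a long delay as a spatial extension \cite{Giacomelli}, so that the network carries weakly damped waves. These interact in resonant triads \cite{MajdaRosales}, which can be unstable in the absence of a positive conserved energy \cite{Coppi,JMR}. Realizing prescribed vector fields in order to prove complicated dynamics goes back to Pol\'a\v{c}ik \cite{Polacik}, and quadratic interactions were used as circuit elements by Tao \cite{Tao}.

The material is arranged in the following way. Section~\ref{sec:MF} introduces the equations, proves relaxation and states the converse with its consequences. Section~\ref{sec:RN} constructs the oscillating networks. Section~\ref{sec:concl} discusses the scope of the results. The amplitude equations are derived in Appendix~\ref{app:A}, and a stability calculation is given in Appendix~\ref{app:B}.

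\section{Two-state processes on correlated networks}
\label{sec:MF}

\subsection{Mean-field master equation}
\label{sec:ME}

The nodes are divided into finitely many classes with sizes $\nu_i>0$. The coupling between classes $i$ and $j$ is $W_{ij}=W_{ji}$. The network is \emph{excitatory} if all $W_{ij}\ge0$. In that case $W_{ij}$ is a common coupling strength times the probability of a link.

An \emph{activation law} is a function $\gamma\in C^2(\R)$ with $\gamma>0$ and $\gamma'>0$. The laws
\begin{equation}
\gamma(x)=\frac{\gamma_0\,e^{\beta x}}{1+b\,e^{\beta x}},\qquad \gamma_0,\beta>0,
\label{eq:laws}
\end{equation}
are called \emph{Arrhenius} for $b=0$ and \emph{Glauber} for $b>0$. The time spent in the excited state has a distribution $w$ on $(0,\infty)$ with mean $\tau<\infty$ and survival function $z(s)=w((s,\infty))$.

Let $P_i$ be the excited fraction of class $i$, let $R_i=1-P_i$, and let $J_i$ be the probability flow into the excited state. For $t\ge0$ the mean-field equations read
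\begin{equation}
P_i(t)=\int_0^\infty z(s)J_i(t-s)\,\dd s,\qquad
J_i=\gamma(x_i)R_i,\qquad
x_i=h+\sum_jW_{ij}\nu_jP_j .
\label{eq:MF}
\end{equation}
All units share $\gamma$, $w$ and the bias $h$. Only the products $W_{ij}\nu_j$ enter, so the sizes need not be normalized. The model of \cite{Christ} has an Arrhenius law, $h<0$, and $W_{ij}$ proportional to the product of the degrees of the classes $i$ and $j$. Such \emph{uncorrelated} networks have a positive semidefinite $W$ of rank one.

The initial datum is a \emph{history}, that is, a bounded measurable $J\ge0$ on $t<0$ with all $P_i(0)<1$. The usual contraction argument gives a unique local solution, which depends continuously on the history. It satisfies, almost everywhere,
\begin{equation}
\dot P(t)=J(t)-\int J(t-s)\,w(\dd s).
\label{eq:dotP}
\end{equation}
Hence $\dot R_i\ge-\gamma(x_i)R_i$. Therefore $0\le P_i<1$, the solution is global, and $J$ is bounded.

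The steady states are the solutions of $P_i=\tau\gamma(x_i)R_i$. A solution is said to \emph{relax} if $P(t)$ approaches the set of steady states and $P(t+s)-P(t)\to0$ as $t\to\infty$, uniformly for bounded $s$.

\subsection{Stationary behavior}
\label{sec:stat}

Linear theory does not distinguish between activation laws. At a steady state the characteristic equation factors into the equations $1+\mu\hat z(\lambda)=0$. Here the hat denotes the Laplace transform, and $\mu$ runs through the eigenvalues of the matrix $\gamma(x_i)\delta_{ij}-R_i\gamma'(x_i)W_{ij}\nu_j$. This matrix is similar to a symmetric one, so $\mu$ is real. For $\omega\neq0$, the number $\hat z(\ii\omega)=(1-\hat w(\ii\omega))/(\ii\omega)$ is real only if $\hat w(\ii\omega)=1$, and then it vanishes. Thus a Hopf bifurcation is impossible for every $\gamma$. The global behavior, however, depends on $\gamma$.

\begin{theorem}
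\label{thm:relax}
Let $W$ be symmetric. Suppose that $\gamma$ is an Arrhenius law, or that $\gamma$ is a Glauber law and $W$ is positive semidefinite. Then every solution of \eqref{eq:MF} relaxes, for every $h$ and every $w$ with finite mean. If there are only finitely many steady states, as on uncorrelated networks, every solution converges to one of them.
\end{theorem}

\begin{proof}
After absorbing constants in $h$, $W$ and $b$, the law is $\gamma(x)=e^x/(1+be^x)$. Define
\begin{align*}
\eta(J)&=\sum_i\nu_i(J_i\log J_i-J_i)+\frac b2\sum_{i,j}\nu_i\nu_jW_{ij}J_iJ_j,\\
\Phi(P)&=\sum_i\nu_i\bigl[hP_i+R_i-R_i\log R_i+R_i\log(1+be^{x_i})\bigr]
+\frac12\sum_{i,j}\nu_i\nu_jW_{ij}P_iP_j .
\end{align*}
For $t\ge0$ one has $\log J_i=\log R_i+x_i-\log(1+be^{x_i})$. Together with the symmetry of $W$ this gives
\[
\frac{\dd}{\dd t}\Phi(P)=\sum_i\nu_i\bigl(\dot P_i\log J_i+bJ_i\dot x_i\bigr)=\nabla\eta(J)\cdot\dot P .
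\]
Consider the bounded function $\mathcal F(t)=\int_0^\infty z(s)\,\eta(J(t-s))\,\dd s-\Phi(P(t))$. Differentiating the integral as in \eqref{eq:dotP} yields
\[
\dot{\mathcal F}=-\int\Bigl[\eta(J(t-s))-\eta(J(t))-\nabla\eta(J(t))\cdot\bigl(J(t-s)-J(t)\bigr)\Bigr]w(\dd s).
\]
In both cases of the theorem $bW$ is positive semidefinite. If $J_{\max}$ bounds all flows, the bracket is therefore at least $\sum_i\nu_i(J_i(t-s)-J_i(t))^2/(2J_{\max})$. By Jensen's inequality and \eqref{eq:dotP},
\[
\dot{\mathcal F}\le-\frac1{2J_{\max}}\sum_i\nu_i\dot P_i^2 .
\]
Thus $\dot P$ is square integrable, and $P(t+s)-P(t)\to0$ uniformly for bounded $s$. The same holds for $J$, which is a Lipschitz function of $P$. Dominated convergence in \eqref{eq:MF} gives $P-\tau J\to0$, so every limit point of $P$ is a steady state.

The set of limit points is connected, and hence it is a single point if there are finitely many steady states. On an uncorrelated network a steady state is determined by the degree-weighted mean activity $r\in[0,1]$. It solves an equation $r=\psi(r)$ with $\psi$ bounded and analytic on $\R$, which has finitely many solutions.
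\end{proof}

\subsection{Non-stationary behavior}
\label{sec:nonstat}

Oscillations will be measured through linear combinations $Y_1,\dots,Y_d$ of the activities $P_i$. Given a time unit $t_0$, let $\xi_j(T)$ be the standard deviation of $Y_j(t)$ over the window $t_0T\le t\le t_0T+\tau$. The vector $\xi(T)$ collects $d$ oscillation amplitudes. It tends to zero for every relaxing solution.

\begin{theorem}
\label{thm:univ}
Let $\gamma$ be an activation law which is not an Arrhenius law. Let $X$ be a compactly supported $C^1$ vector field on $\R^d$ with flow $\varphi_s$. Let $\Omega\subset(0,\infty)^d$ be compact and forward invariant with $\varphi_1(\Omega)\subset\operatorname{int}\Omega$, and let $\delta>0$.

Then there are an undirected excitatory network, a bias $h<0$, a fixed waiting time $w=\delta_\tau$, observables $Y_1,\dots,Y_d$, numbers $t_0,\delta_0>0$, and histories $J^p$ depending continuously on $p\in\Omega$, with the following property. For every history within uniform distance $\delta_0$ of $J^p$ there are points $p_0=p,\,p_1,\,p_2,\dots$ in $\Omega$ such that
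\begin{equation}
|\xi(N+s)-\varphi_s(p_N)|\le\delta\qquad\text{for all } N=0,1,2,\dots\text{ and } 0\le s\le1 .
\label{eq:pseudo}
\end{equation}
This property persists under sufficiently small changes of $W$, $\nu$ and $h$. Unless $\gamma$ is a Glauber law, $W$ can be chosen positive definite.
\end{theorem}

The degree of class $i$ is proportional to $\sum_jW_{ij}\nu_j$. A slight increase of the diagonal of $W$ makes these numbers pairwise different, so the classes can be taken to be degree classes.

The choice $\Omega=[1,3]$, $X(\xi)=2-\xi$ near $\Omega$ and $\delta=1/2$ gives $\xi(T)\ge1/2$ for all times. Together with Theorem~\ref{thm:relax} this yields the classification.

\begin{corollary}
Let $\gamma$ be an activation law.
\begin{enumerate}
\item[(a)] All solutions relax, for all $w$ and $h$ and all undirected excitatory networks, if and only if $\gamma$ is an Arrhenius law.
\item[(b)] All solutions relax, for all $w$ and $h$ and all undirected excitatory networks with positive semidefinite $W$, if and only if $\gamma$ is an Arrhenius or a Glauber law.
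\end{enumerate}
For the remaining laws, relaxation fails on some such network for an open set of histories.
\end{corollary}

\begin{corollary}
For every activation law other than an Arrhenius law there is an undirected excitatory network with fixed waiting time which is chaotic in the following sense. Three amplitudes $\xi(T)$ wind around a solid torus, whose cross-section contains two disjoint compact sets $V_0,V_1$. Every binary sequence is the sequence of sets visited on successive turns by some solution.
\end{corollary}

\begin{proof}
Let $X$ be the suspension of Smale's horseshoe map $H$ \cite{Smale} in a solid torus $\Omega\subset(0,\infty)^3$, with an angle $\vartheta$ obeying $\dot\vartheta=2\pi$. The cross-section $\vartheta=0$ contains a square with two vertical strips $V_0,V_1$. Each image $H(V_0)$, $H(V_1)$ lies strictly between the heights of the bottom and the top of the square. The two vertical edges of each strip are mapped beyond the square, on opposite sides.

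Apply Theorem~\ref{thm:univ} with small $\delta$, and use the histories $J^p$ with $p$ on a horizontal segment across the square. Let $\vartheta(T)$ be the lifted angle of $\xi(T)$. By \eqref{eq:pseudo}, the function $\Theta(T)=\int_T^{T+1}\vartheta-\pi$ satisfies $\Theta=\vartheta+O(\delta)$ and $\Theta'=2\pi+O(\delta)$. So the time at which $\Theta=2\pi N$, $N\ge1$, depends continuously on $p$. So does the cross-sectional position $\rho_N$ of $\xi$ at this time. With $\rho_0=p$, equation \eqref{eq:pseudo} gives $\rho_{N+1}=H(\rho_N)+O(\delta)$.

The usual crossing argument \cite{KennedyYorke} now applies. Suppose that $\rho_N$ crosses the square horizontally as $p$ runs through a closed interval. On a closed subinterval it crosses whichever strip is prescribed, and on a still smaller one $\rho_{N+1}$ crosses the square. A point common to these nested intervals realizes the given sequence.
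\end{proof}

\section{Resonant networks}
\label{sec:RN}

This section proves Theorem~\ref{thm:univ}. First a finite system of interacting waves is designed which follows $X$. Then a network is constructed which carries these waves.

\subsection{Circuits of waves}
\label{sec:circ}

A \emph{circuit} consists of waves $a=1,\dots,n$ with complex amplitudes $\zeta_a$. Each wave has a \emph{charge}
\[
q_a\in\{(1,0),\,(0,1),\,(-1,-1),\,(-1,1)\}
\]
and a damping $\kappa_a>0$ that depends only on its charge. Certain sets $\T=\{a,b,c\}$ are designated as \emph{triads}. Their charges must be pairwise different and satisfy $e_aq_a+e_bq_b+e_cq_c=0$ for some signs $e_a,e_b,e_c$. The dynamics is
\begin{equation}
\frac{\dd\zeta_a}{\dd T}=-\kappa_a\zeta_a+\sum_{\T=\{a,b,c\}}g_a^{\T}\,(\zeta_b\zeta_c)_a ,\qquad g_a^\T\in\R .
\label{eq:circ}
\end{equation}
In the product $(\zeta_b\zeta_c)_a$, the factor $\zeta_b$ is conjugated if $e_b=e_a$, and likewise $\zeta_c$. The equations are therefore invariant under $\zeta_a\mapsto e^{\ii q_a\cdot\vartheta}\zeta_a$ for $\vartheta\in\R^2$.

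The first five waves will have the charges $q_1=(1,0)$, $q_2=q_4=(0,1)$, $q_3=(-1,-1)$ and $q_5=(-1,1)$.

\begin{lemma}
\label{lem:circ}
Given $X$, $\Omega$ and $\delta$, there is a choice of waves and triads with the following property. Whenever $(\kappa_2,\kappa_3,\kappa_5)/\kappa_1$ is close enough to $(1,4,0)$, there are coefficients $g$, a time $T_1$, a compact set $\K\subset\C^n$, continuous maps $\Pi:\K\to\Omega$ and $\iota:\Omega\to\K$ with $\Pi\circ\iota=\mathrm{id}$, and $d$ distinguished amplitudes $\rho_1,\dots,\rho_d$, such that:
\begin{enumerate}
\item[(a)] the time-$T_1$ map of \eqref{eq:circ} is defined on $\K$ and sends $\K$ into its interior;
\item[(b)] along the solution starting at $\zeta\in\K$, the vector $(|\rho_j(sT_1)|)_j$ is at distance less than $\delta/2$ from $\varphi_s(\Pi\zeta)$ for $0\le s\le1$;
\item[(c)] in the triads $\{1,2,3\}$ and $\{1,2,5\}$ one has $g_1/\kappa_1=g_2/\kappa_2$, and in every other triad the member with the lowest number has coefficient zero.
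\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The pump.} The first five waves obey
\begin{equation}
\begin{aligned}
\dot\zeta_1&=\kappa_1(-\zeta_1+\zeta_2\bar\zeta_5-\bar\zeta_2\bar\zeta_3), &
\dot\zeta_3&=\kappa_3(-\zeta_3+\bar\zeta_1\bar\zeta_2),\\
\dot\zeta_2&=\kappa_2(-\zeta_2+\zeta_1\zeta_5-\bar\zeta_1\bar\zeta_3), &
\dot\zeta_4&=\kappa_4(-\zeta_4+\bar\zeta_1\bar\zeta_3),\\
\dot\zeta_5&=\kappa_5(-\zeta_5+4\bar\zeta_1\zeta_2-2\bar\zeta_1\zeta_4).
\end{aligned}
\label{eq:pump}
\end{equation}
The point $(1,1,1,1,2)$ is stationary. Its orbit under the phase symmetry is a two-torus, which is exponentially stable for the admitted dampings (Appendix~\ref{app:B}). No other wave acts on the pump. For the moment let the pump be at this point, so that $\zeta_1=\zeta_2=\zeta_3=1$.

\emph{Registers and gates.} All further waves have one of the charges $q_1,q_2,q_3$, which add up to zero. The next $2d$ waves are the registers $\rho_j$ of charge $q_1$ and $\rho_j'$ of charge $q_2$. They are followed by gates. A gate is a new wave $a$ obeying
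\[
\dot\zeta_a=\kappa_a\Bigl(-\zeta_a+\sum g_{bc}\,\bar\zeta_b\bar\zeta_c\Bigr),
\]
where the $g_{bc}$ are real and $b,c$ are earlier waves carrying the other two charges.

If one input is among $\zeta_1,\zeta_2,\zeta_3$, the steady value of the gate is the conjugate of the other input, moved to either of the two other charges. Two such steps copy a value to any charge, and three steps copy its conjugate to any charge. Gates also form products, real linear combinations and constants. Hence every polynomial in $\rho,\bar\rho$ with real coefficients is the steady value, at any chosen charge, of a finite cascade of gates.

Approximate $X$ near $\Omega$ by a polynomial field $\tilde X$. By Gronwall's inequality this can be done so that the flow of $\tilde X$ on $\Omega$ stays within $\delta/8$ of $\varphi_s$ for $0\le s\le1$, and maps $\Omega$ into its interior at $s=1$. Choose gates $o_j$ of charge $q_2$ with steady values given by $\bar o=\tilde X(\re\rho)-\ii\im\rho$. Close the loop by
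\[
\dot\rho=\kappa_1\bigl(-\rho+\bar\zeta_3\bar\rho'+\eta\,\bar\zeta_3\bar o\bigr),\qquad
\dot\rho'=\kappa_2\bigl(-\rho'+\bar\zeta_3\bar\rho\bigr),
\]
with a small number $\eta>0$. The waves and triads are now fixed, independently of $\eta$ and of the dampings, and (c) holds by inspection.

\emph{Slow motion.} Put
\[
\Delta=\rho-\bar\rho',\qquad \Xi=\frac{\kappa_2\rho+\kappa_1\bar\rho'}{\kappa_1+\kappa_2},\qquad T_1=\frac{\kappa_1+\kappa_2}{\eta\kappa_1\kappa_2}.
\]
Then $\dot\Delta=-(\kappa_1+\kappa_2)\Delta+\eta\kappa_1\bar o$ and $\dot\Xi=\bar o/T_1$, and $|\rho-\Xi|\le|\Delta|$. Let $\K_0$ be the set on which $\re\Xi\in\Omega$, $|\im\Xi|\le\delta/8$, $|\Delta|\le\delta/8$, and every gate is within distance $1$ of its steady value for $\rho=\Xi$.

For $\eta=0$, the variable $\Delta$ and the gates form a cascade of stable linear equations, each forced by its predecessors. For small $\eta$, induction along the cascade shows that they are within $C(e^{-T/C}+\eta)$ of their steady values as long as $\Xi$ stays in a fixed bounded set. So, as $\eta\to0$, the function $\Xi(sT_1)$ converges to the solution of
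\[
\dd\Xi/\dd s=\tilde X(\re\Xi)-\ii\im\Xi,
\]
uniformly for $0\le s\le1$ and initial points in $\K_0$. Moreover $|\Delta|\le\delta/8+O(\eta)$ throughout. Hence, for a small $\eta$ which is now fixed, (a) and (b) hold for $\K_0$ with $\Pi=\re\Xi$.

Finally let the pump vary near its torus. Describe the other waves by $e^{-\ii q_a\cdot\vartheta}\zeta_a$ with $\vartheta=(\arg\zeta_1,\arg\zeta_2)$. By exponential stability, the torus has arbitrarily small compact neighborhoods $\mathcal N$ which the flow maps into their interior. For small $\mathcal N$, continuity gives (a) and (b) for $\K=\mathcal N\times\K_0$. The point $\iota(p)$ has the pump at $(1,1,1,1,2)$, $\rho=\rho'=p$, and all gates at their steady values.
\end{proof}

By compactness, (a) and (b) persist under small changes of the coefficients $g$.

\subsection{Networks with prescribed waves}
\label{sec:net}

Let $(\gamma_-,\gamma_+)$ be the range of $\gamma$. On it define the positive $C^1$ function $Q$ by
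\[
\gamma'=Q(\gamma).
\]
Let $\mathcal P$ be the space of real polynomials of degree at most two. For $f\in\mathcal P$ write $[f]=fQ'-f'Q$. The next lemma is the only place where Arrhenius laws have to be excluded.

\begin{lemma}
\label{lem:levels}
If $\gamma$ is not an Arrhenius law, then for every $n$ there are $\mu_*,\mu_0>0$ with $n|\mu_0-\mu_*|<\mu_0/4$, and levels $u_1,u_2,u_3>\mu_0$ in the range of $\gamma$, such that one of the following holds:
\begin{enumerate}
\item[(i)] the three functionals $f\mapsto[f](u_l)$ have trivial common kernel in $\mathcal P$;
\item[(ii)] $Q\in\mathcal P$, the common kernel is $\R Q$, and $\mu_*$ is a simple zero of $Q$.
\end{enumerate}
Unless $\gamma$ is a Glauber law, one can take $\mu_*<\mu_0$.
\end{lemma}

\begin{proof}
Since $[f]=-Q^2(f/Q)'$, the function $[f]$ vanishes on an interval exactly if $f$ is a multiple of $Q$ there. If $Q\notin\mathcal P$, three levels with (i) therefore exist. Take $\mu_0>0$ below them and $\mu_*$ slightly below $\mu_0$.

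Let $Q\in\mathcal P$. The solution $\gamma$ of $\gamma'=Q(\gamma)$ tends to $\gamma_-\ge0$ as $x\to-\infty$, so $Q(\gamma_-)=0$. Write $Q(u)=\beta(u-\gamma_-)-\beta'(u-\gamma_-)^2$. Positivity of $Q$ and the absence of blow-up at finite $x$ force $\beta>0$ and $\beta'\ge0$. Thus the zeros of $Q$ are simple, and $\gamma-\gamma_-$ has the form \eqref{eq:laws}. If $\gamma_->0$, take $\mu_*=\gamma_-$ and $\mu_0$ slightly larger. If $\gamma_-=0$, then $\gamma$ is a Glauber law; take $\mu_*=\gamma_+$ and $\mu_0$ slightly smaller. In both cases levels with (ii) exist in $(\mu_0,\gamma_+)$.
\end{proof}

Apply this with the number $n$ of waves from Lemma~\ref{lem:circ}. To a wave of charge $q_a=(q',q'')$ assign
\begin{equation}
k_a=Lq'+(L+1)q'',\qquad
\frac1{\mu_a}=\frac1{\mu_*}+\theta\,\frac{q'-2q''}{k_a},\qquad
\kappa_a=\frac{2\pi^2k_a^2}{\mu_a^2}.
\label{eq:kmu}
\end{equation}
For $a=1,2,3,5$ the wave numbers $k_a$ are $L$, $L+1$, $-2L-1$, $1$. The corresponding factors of $\theta$ are $1/L$, $-2/(L+1)$, $-1/(2L+1)$, $-3$. Fix a large integer $L$ and then a small $\theta>0$. Then:
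\begin{itemize}
\item the dampings are admitted in Lemma~\ref{lem:circ}, and different charges have different $\mu_a>0$;
\item $\sum_a|\mu_0-\mu_a|<\mu_0/4$, and all $\mu_a<\mu_0$ if $\mu_*<\mu_0$;
\item in case (ii), all $Q(\mu_a)\ne0$ and $Q(\mu_1)Q(\mu_2)<0$.
\end{itemize}
Both $k_a$ and $k_a/\mu_a$ are linear in the charge. Every triad is therefore resonant:
\begin{equation}
\sum_{a\in\T}e_ak_a=0,\qquad\sum_{a\in\T}e_ak_a/\mu_a=0 .
\label{eq:res}
\end{equation}
To exclude unwanted resonances, move $\mu_0$ slightly, keeping all strict inequalities, and choose $\mu_0'\in(0,\mu_0/2)$, in such a way that
\begin{equation}
1/\mu_0\text{ and }1/\mu_0'\text{ are linearly independent over }\mathbb Q\text{ modulo }\textstyle\sum_{a=1}^n\mathbb Q\,\mu_a^{-1}.
\label{eq:generic}
\end{equation}

The classes of the network are the pairs $i=(l,s)\in\{1,2,3\}\times\{\pm1\}^n$. Write $u_i=u_l$ and $Q_i=Q(u_l)$, and regard each sign $s_a$ as a function of $i$. Define weights and a scalar product by
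\[
m_i=\frac1{3\cdot2^n}\Bigl(1+\sum_{\T=\{a,b,c\}}\sigma_l^\T s_as_bs_c\Bigr),\qquad
\langle y,y'\rangle=\sum_im_iy_iy_i' .
\]
The real parameters $\sigma_l^\T$ will be chosen in Section~\ref{sec:proof}, small enough that all $m_i>0$. The vectors $1,s_1,\dots,s_n$ are orthonormal. For any function $\psi$ and any $a,b,c$, not necessarily distinct,
\begin{equation}
\langle s_a,\psi(u)s_bs_c\rangle=
\begin{cases}\frac13\sum_l\sigma_l^\T\psi(u_l)&\text{if }\{a,b,c\}=\T\text{ is a triad},\\
0&\text{otherwise.}\end{cases}
\label{eq:moments}
\end{equation}

For a waiting time $\tau=1/\eps$ put $R_i^*=1/(1+\tau u_i)$ and
\begin{equation}
\nu_i=\frac{m_i}{R_i^*Q_i},\qquad
W_{ij}=\frac{u_i-\mu_0+\eps}{m_i}\,\delta_{ij}+(\mu_0-\mu_0')+\sum_{a=1}^n(\mu_0-\mu_a)s_a(i)s_a(j).
\label{eq:W}
\end{equation}
This matrix is symmetric and has positive entries. It is positive definite if $\mu_*<\mu_0$. The operator $(By)_i=\sum_jW_{ij}m_jy_j$ equals $U+\eps-S$. Here $U=\operatorname{diag}(u_i)$, and $S$ is the positive self-adjoint operator with $Ss_a=\mu_as_a$, $S1=\mu_0'1$, and $S=\mu_0$ on the orthogonal complement of these vectors.

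\subsection{Solutions with long waiting time}
\label{sec:long}

Let $w=\delta_\tau$. For the time being, replace the bias of class $i$ by $h_i+v_i(t)$, where
\[
h_i=\gamma^{-1}(u_i)-\sum_jW_{ij}\nu_j(1-R_j^*)
\]
and $v$ is a small Lipschitz perturbation. Measure time in units of $\tau$ and substitute
\[
R_i=R_i^*(1+\eps Q_iy_i),\qquad J_i=R_i^*(u_i+\eps Q_iI_i).
\]
Then $x_i=\gamma^{-1}(u_i)-\eps(By)_i+v_i$, and \eqref{eq:MF} becomes
\begin{equation}
\eps y(t)=-\int_{t-1}^tI(t')\,\dd t',\qquad I=(S-\eps)y+\eps F^\eps(y,t),\qquad t\ge0 .
\label{eq:y}
\end{equation}
Assume $|v|+|\dot v|\le\eps^3$. By Taylor's formula and $\gamma''=(QQ')(\gamma)$, the function $F^\eps$ and its first derivatives are bounded independently of $\eps$ for bounded $y$. As $\eps\to0$ it converges, uniformly for bounded $y$, to
\begin{equation}
F(y)=-Q(u)\,y\,(U-S)y+\tfrac12Q'(u)\,\bigl((U-S)y\bigr)^2 ,
\label{eq:F}
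\end{equation}
where products are taken componentwise.

For $Z\in\C^n$ define the superposition of waves
\[
y^Z(t)=\sum_{a=1}^n\bigl(\ii Z_ae^{\ii\omega_at}+\text{c.c.}\bigr)s_a,\qquad\omega_a=2\pi k_a(1-\eps/\mu_a).
\]
Let $I^Z$ be the history on $[-1,0)$ which equals $Sy^Z$ plus a constant vector, chosen so that \eqref{eq:y} gives $y(0)=y^Z(0)$. This constant is $O(\eps)$.

The amplitudes will be shown to obey
\begin{equation}
\frac{\dd Z_a}{\dd T}=-\kappa_aZ_a+\sum_{\T=\{a,b,c\}}G_a^\T(Z_bZ_c)_a,\qquad
\mu_aG_a^\T=C_\T\sum_{l=1}^3\sigma_l^\T\,[f_a](u_l).
\label{eq:amp}
\end{equation}
Here $f_a,f_b,f_c\in\mathcal P$ are the Lagrange polynomials of the three nodes $\mu_a,\mu_b,\mu_c$. The real constant $C_\T\neq0$ does not depend on the parameters $\sigma$.

\begin{proposition}
\label{prop:amp}
Let $\Psi_T$ be the flow of \eqref{eq:amp}, and let $\K'\subset\C^n$ be compact with $\Psi_{T_1}(\K')\subset\operatorname{int}\K'$. For every $\delta'>0$ the following holds for all sufficiently small $\eps$. If $Z^0\in\K'$, $|I-I^{Z^0}|\le\eps^2$ on $[-1,0)$, and $|v|+|\dot v|\le\eps^3$, then there are $Z^1,Z^2,\ldots\in\K'$ such that
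\[
\bigl|y(t)-y^{\Psi_T(Z^N)}(t)\bigr|\le\delta'
\]
whenever $N\ge0$, $0\le T\le T_1$ and $0\le t-(NT_1+T)/\eps^2\le1$.
\end{proposition}

The proof is given in Appendix~\ref{app:A}.

\subsection{Proof of Theorem~\ref{thm:univ}}
\label{sec:proof}

\emph{Matching the coefficients.} The substitution $Z_a=\lambda_a\zeta_a$ with $\lambda_a>0$ turns \eqref{eq:circ} into an equation of the form \eqref{eq:amp} with
\[
G_a^\T=\frac{\lambda_a^2\,g_a^\T}{\lambda_a\lambda_b\lambda_c}.
\]
These values have to be produced by a choice of $\sigma^\T$, separately for each triad. In case (i) of Lemma~\ref{lem:levels}, every linear functional on $\mathcal P$ has the form $f\mapsto\sum_l\sigma_l[f](u_l)$. All values can then be produced, and one may take $\lambda_a=1$.

In case (ii), exactly the functionals that vanish on $Q=\sum_{a\in\T}Q(\mu_a)f_a$ have this form. The values can therefore be produced if and only if
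\begin{equation}
\sum_{a\in\T}E_ag_a^\T=0,\qquad E_a=\mu_aQ(\mu_a)\lambda_a^2 .
\label{eq:energy}
\end{equation}
In words, the interactions must conserve the energy $\sum_aE_a|\zeta_a|^2$. For an Arrhenius law $Q(\mu)=\beta\mu$, so this energy would be positive, in agreement with Theorem~\ref{thm:relax}. In the present situation $E_1E_2<0$.

Choose the $\lambda_a$ so that $|E_1|=1/\kappa_1$, $|E_2|=1/\kappa_2$, and $|E_a|=\chi^a$ for $a\ge3$, with a small $\chi>0$. By Lemma~\ref{lem:circ}(c), the terms $a=1,2$ in \eqref{eq:energy} cancel for the triads $\{1,2,3\}$ and $\{1,2,5\}$. In all other triads the term with the lowest number is absent. Thus \eqref{eq:energy} is achieved by changing, in each triad, the coefficient of the lowest member by $O(\chi)$. For small $\chi$ this preserves (a) and (b).

In both cases, multiplying all $\lambda_a$ by a large common factor makes the $\sigma_l^\T$ so small that all $m_i>0$.

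\emph{Reading off the flow.} Apply Proposition~\ref{prop:amp} to the rescaled set $\K'=\lambda\K$, with $Z^0=\lambda\iota(p)$. For small $\eps$, the function $I^{Z^0}$ defines a strictly positive history $J^p$, continuous in $p$; its values before time $-\tau$ play no role and are taken constant. If $a$ is the number of the register $\rho_j$, let $Y_j$ be $\langle s_a,y\rangle/(\sqrt2\lambda_a)$. Up to an irrelevant constant this is a linear combination of the $P_i$.

The standard deviation of $\langle s_a,y^Z\rangle$ over a unit window is $\sqrt2|Z_a|+O(\eps)$. Hence, for small $\delta'$ and $\eps$, Lemma~\ref{lem:circ}(b) gives \eqref{eq:pseudo} with $t_0=\tau^3T_1$ and $p_N=\Pi(\lambda^{-1}Z^N)$. Now $\eps$ is fixed.

\emph{Making the units identical.} It remains to replace the biases $h_i$ by a common one. Choose $h<\min(0,\min_ih_i)$ and put $P_0^*=\tau\gamma(h)/(1+\tau\gamma(h))$. Add one class $0$ of large size $\nu_0$, with constant history $J_0=P_0^*/\tau$ and couplings
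\[
W_{i0}=W_{0i}=\frac{h_i-h}{\nu_0P_0^*}>0,\qquad W_{00}=\nu_0^{-3/2}.
\]
The Schur complement of the old block is $\nu_0^{-3/2}-O(\nu_0^{-2})$ when that block is positive definite, so positive definiteness is preserved. With the common bias $h$, the old classes see the perturbation $v_i=(h_i-h)(P_0/P_0^*-1)$.

Since all activities lie in $[0,1]$, the input of the new class is $h+O(\nu_0^{-1/2})$ at all times. In the original time, $P_0-P_0^*$ thus solves a linear convolution equation with kernel $\gamma(h)z$ and with a forcing of uniform size $O(\nu_0^{-1/2}+\delta_0)$. By the Paley--Wiener theorem \cite[Ch.~2, Thm.~4.1]{GLS}, this kernel has an integrable resolvent provided that $1+\gamma(h)\hat z(\lambda)\neq0$ for $\re\lambda\ge0$. A zero would satisfy $|\lambda+\gamma(h)|=\gamma(h)|e^{-\lambda\tau}|\le\gamma(h)$. This forces $\lambda=0$, which is not a zero.

Consequently $P_0-P_0^*$, and by \eqref{eq:dotP} also $\dot P_0$, are $O(\nu_0^{-1/2}+\delta_0)$ uniformly in time. For large $\nu_0$ and small $\delta_0$ the hypotheses of Proposition~\ref{prop:amp} hold with room to spare. Since $P$ and $\dot P$ are bounded, small changes of $W$, $\nu$ and $h$ only add uniformly small terms to $v$, $\dot v$ and the input of class $0$. This completes the proof. \qed

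\section{Conclusion}
\label{sec:concl}

We have classified the activation laws that force two-state units with arbitrary waiting times to relax on undirected mean-field networks. The Arrhenius law does so on all of them. The Glauber law does so on those with positive semidefinite coupling, and no further law does so even on this smaller family. In particular, every solution of the mean-field equations in \cite{Christ} converges to a steady state, and degree correlations cannot make that model oscillate. For any other law, however close to an exponential, two states and a fixed waiting time suffice for chaos. Inhibition, directed links and transmission delays are not needed.

The results concern the mean-field equations \eqref{eq:MF} and not the finite stochastic system. The networks of Theorem~\ref{thm:univ} are specially designed. They have many classes and a long waiting time, and the relative modulation of the firing rates is only of order $1/\tau$. The least number of classes needed for oscillations is not determined here. It also remains open which laws besides \eqref{eq:laws} enforce relaxation when only uncorrelated networks are admitted.

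\appendix

\section{Derivation of the amplitude equations}
\label{app:A}

This appendix proves Proposition~\ref{prop:amp}. Norms of vectors indexed by classes refer to $\langle\cdot,\cdot\rangle$. Constants $C$ depend neither on $\eps$ nor on time nor on the solution. Differentiation of \eqref{eq:y} gives
\begin{equation}
\eps\dot y(t)=I(t-1)-I(t).
\label{eq:dy}
\end{equation}

Extend $s_1,\dots,s_n$ to an orthonormal eigenbasis $(s_\alpha)$ of $S$ with eigenvalues $\mu_\alpha$. The added vectors are called \emph{passive}. Put $y_\alpha=\langle s_\alpha,y\rangle$ and $F_\alpha=\langle s_\alpha,F\rangle$. For $k\in\mathbb Z$ and $t\ge1$ define
\[
\omega_{\alpha k}=2\pi k(1-\eps/\mu_\alpha),\qquad
A_{\alpha k}(t)=\int_{t-1}^ty_\alpha(t')e^{-\ii\omega_{\alpha k}t'}\dd t' .
\]
The coefficients $A_{a,\pm k_a}$ with $1\le a\le n$ are called \emph{principal}. Let $Z_a(t)=-\ii A_{ak_a}(t)$, $t_N=1+NT_1/\eps^2$, and $Z^N=Z(t_N)$ for $N\ge1$. It suffices to show, for every small $\delta''>0$ and all sufficiently small $\eps$, that
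\begin{equation}
\sup_{t-1\le t'\le t}\bigl|y(t')-y^{Z(t)}(t')\bigr|+\bigl|Z(t)-\Psi_{\eps^2(t-t_N)}(Z^N)\bigr|<\delta''
\label{eq:boot}
\end{equation}
for all $N$ and $t_N\le t\le t_{N+1}$. Take $\delta''$ smaller than the distance of $\Psi_{T_1}(\K')$ from the complement of $\K'$. As long as \eqref{eq:boot} holds, the points $Z^N$ then stay in $\K'$, and $|y|\le C$.

\paragraph{The first period.}
On $[0,1]$ one has $I(t-1)=Sy^{Z^0}(t)+O(\eps)$. The difference $D=y-y^{Z^0}$ therefore obeys $\eps\dot D=-SD+O(\eps)$ as long as it is bounded, and $D(0)=O(\eps)$. Since $S$ is positive, $D=O(\eps)$ and $\dot y=O(1)$ on $[0,1]$. By \eqref{eq:dy} also $\dot y(1^+)=O(1)$. The left side of \eqref{eq:boot} is $O(\eps)$ at $t=1$, and so is each non-principal coefficient.

Suppose now that \eqref{eq:boot} fails along a sequence $\eps\to0$. Let $t^*\in[t_N,t_{N+1}]$ be the first time at which equality is reached. The solution, $t^*$ and $N$ may all depend on $\eps$.

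\paragraph{A bound on the derivative.}
Let $V,M,H$ be functions with $\eps\dot V=M(t-1)-M(t)$ and $M=(S-\eps)V+\eps H$. Then
\[
\mathcal E=\tfrac12\int_{t-1}^t|M|^2+\tfrac\eps2\langle V,(S-\eps)V\rangle\ \ge 0
\]
satisfies
\begin{equation}
\dot{\mathcal E}=-\eps^2\langle H,\dot V\rangle-\tfrac12\eps^2|\dot V|^2\le\eps^2\bigl(|H|^2-\tfrac14|\dot V|^2\bigr).
\label{eq:E}
\end{equation}
First take $(V,M)=(y,I)$. Then $\mathcal E$ and $H$ are bounded. Hence $\eps^2\int|\dot y|^2\le C$ on every subinterval of $[0,t^*]$ of length at most $\eps^{-2}$.

Next take $(V,M)=(\dot y,\dot I)$ for $t\ge1$, where $\dot y$ is Lipschitz by \eqref{eq:dy}. Now $|H|\le C(1+|\dot y|)$. By \eqref{eq:E} and the preceding bound, the new $\mathcal E$ increases by at most $C$ on any interval of length at most $\eps^{-2}$. Its mean over any interval of length $\eps^{-2}$ is at most $C$, and $\mathcal E(1)\le C$. Thus it is bounded, which gives
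\begin{equation}
\int_{t-1}^t|\dot y|^2\le C\qquad(1\le t\le t^*).
\label{eq:H1}
\end{equation}

On a unit window, $e^{\ii\omega_{\alpha k}t'}$ equals $e^{2\pi\ii kt'}$ up to a constant phase and an error $O(k\eps)$. By \eqref{eq:H1}, the ordinary Fourier coefficients of $y$ on the window are at most $C/|k|$. Moreover $A_{\alpha0}=O(\eps)$ by \eqref{eq:y}. For every fixed $k_0$ it follows that
\begin{equation}
\Bigl\|y_\alpha(t')-\sum_{0<|k|\le k_0}A_{\alpha k}(t)e^{\ii\omega_{\alpha k}t'}\Bigr\|_{L^2(t-1,t)}\le Ck_0^{-1/2}+o(1),
\label{eq:trunc}
\end{equation}
uniformly in $1\le t\le t^*$.

\paragraph{The limit equations.}
Fix $\alpha$ and $k$, and abbreviate $\omega=\omega_{\alpha k}$, $\mu=\mu_\alpha$ and $I_\alpha=\langle s_\alpha,I\rangle$. The quantity
\[
\tilde A(t)=\eps y_\alpha(t)e^{-\ii\omega t}+e^{-\ii\omega}\int_{t-1}^tI_\alpha(t')e^{-\ii\omega t'}\dd t'
\]
equals $\mu A_{\alpha k}+O(\eps)$. By \eqref{eq:dy}, its derivative is exactly $e^{-\ii\omega t}\bigl[(e^{-\ii\omega}-1)I_\alpha-\ii\eps\omega y_\alpha\bigr]$. Expansion of $e^{-\ii\omega}=e^{2\pi\ii k\eps/\mu}$ gives
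\[
(e^{-\ii\omega}-1)(\mu-\eps)-\ii\eps\omega=-2\pi^2k^2\eps^2/\mu+O(\eps^3),
\]
and therefore
\begin{equation}
\frac{\dd\tilde A}{\dd t}=\frac{\eps^2}{\mu}\,e^{-\ii\omega t}\bigl[-2\pi^2k^2y_\alpha+2\pi\ii k\,F_\alpha(y)\bigr]+o(\eps^2).
\label{eq:dA}
\end{equation}

Introduce the slow time $T=\eps^2(t-t_N)$. It runs from $-NT_1$ to some $T^*\in[0,T_1]$. By \eqref{eq:dA}, each $A_{\alpha k}$ is within $O(\eps)$ of a function that is Lipschitz in $T$, uniformly in $\eps$. Pass to a subsequence along which $N$ is constant or tends to infinity, $T^*$ and $Z^N$ converge, and all $A_{\alpha k}$, continued constantly beyond $T^*$, converge locally uniformly. The limits are denoted by the same letters.

Integrate \eqref{eq:dA} over a bounded interval of slow time and insert \eqref{eq:trunc}. Every resulting frequency has the form $2\pi(\text{integer})+\eps\cdot\text{const}$. It either vanishes identically or is much larger than $\eps^2$ in modulus. In the second case the term disappears by the Riemann--Lebesgue lemma. Letting $\eps\to0$ and then $k_0\to\infty$ yields
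\begin{equation}
\frac{\dd A_{\alpha k}}{\dd T}=-\frac{2\pi^2k^2}{\mu_\alpha^2}A_{\alpha k}
+\frac{2\pi\ii k}{\mu_\alpha^2}\sum F_\alpha^{\alpha'\alpha''}A_{\alpha'k'}A_{\alpha''k''}\qquad(k\ne0).
\label{eq:limit}
\end{equation}
Here $F_\alpha^{\alpha'\alpha''}$ are the coefficients of the quadratic form $F_\alpha$. The sum converges absolutely and runs over all $\alpha',\alpha''$ and $k',k''\neq0$ with
\begin{equation}
k=k'+k'',\qquad k/\mu_\alpha=k'/\mu_{\alpha'}+k''/\mu_{\alpha''}.
\label{eq:res2}
\end{equation}

\paragraph{Only principal coefficients survive.}
In each term of \eqref{eq:limit}, either all three coefficients involved are principal or none is. To see this, suppose first that one of the three indices is passive. By \eqref{eq:generic}, those of the numbers $-k,k',k''$ which belong to its eigenvalue add up to zero. Three non-zero numbers with sum zero have no vanishing proper partial sum, so all three indices are passive.

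If no index is passive, then \eqref{eq:moments} and \eqref{eq:F} show that the term vanishes unless the indices form a triad. Their three eigenvalues are then different, so the solutions of \eqref{eq:res2} form a line. By \eqref{eq:res}, $(-k,k',k'')$ is a multiple of $(e_ak_a,e_bk_b,e_ck_c)$. All three coefficients are principal if the factor is $\pm1$, and otherwise none is.

Let $r$ be the supremum over $T$ of the $\ell^2$ norm of the non-principal coefficients. Bessel's inequality and \eqref{eq:boot} give $r\le\delta''$. For a non-principal coefficient, the sum in \eqref{eq:limit} is at most $Cr^2$ by the Cauchy--Schwarz inequality. Such a coefficient either starts from zero or is bounded on an interval that is infinite to the left. Variation of constants therefore gives $|A_{\alpha k}|\le Cr^2/|k|$. Hence $r\le C_0r^2$, where $C_0$ depends only on $F$ and $S$. If $\delta''<1/C_0$, as may be assumed, then $r=0$.

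\paragraph{The principal coefficients.}
For a triad $\T=\{a,b,c\}$ put $n_a=(\mu_a-\mu_b)(\mu_a-\mu_c)$. Since $(U-S)s_b=(u-\mu_b)s_b$, the coefficient of $y_by_c$ in \eqref{eq:F} is
\[
s_bs_c\bigl\{Q'(u)(u-\mu_b)(u-\mu_c)-Q(u)(2u-\mu_b-\mu_c)\bigr\}=n_a\,s_bs_c\,[f_a](u).
\]
By \eqref{eq:moments}, its component along $s_a$ is $\frac13n_a\sum_l\sigma_l^\T[f_a](u_l)$. The resonant product in the equation for $A_{ak_a}=\ii Z_a$ is
\[
A_{b,-e_ae_bk_b}\,A_{c,-e_ae_ck_c}=-e_be_c\,(Z_bZ_c)_a .
\]
Finally $\sum_{a\in\T}1/n_a=\sum_{a\in\T}\mu_a/n_a=0$. So \eqref{eq:res} implies $e_ak_a=C'\mu_a/n_a$, with one constant $C'\ne0$ for the whole triad. Equation \eqref{eq:limit} thus reduces to \eqref{eq:amp}, with $C_\T=-\frac{2\pi}3e_ae_be_cC'$.

By uniqueness for \eqref{eq:amp}, the second term in \eqref{eq:boot} tends to zero at $t=t^*$. Since $r=0$, estimate \eqref{eq:trunc} shows that $y-y^{Z(t^*)}$ tends to zero in $L^2(t^*-1,t^*)$. By \eqref{eq:H1} it also tends to zero uniformly. This contradicts the equality in \eqref{eq:boot} at $t^*$, and the proposition is proved. \qed

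\section{Stability of the pump}
\label{app:B}

Linearize \eqref{eq:pump} at $(1,1,1,1,2)$ and write the deviations as $r_a+\ii v_a$. Real and imaginary parts decouple. Scale time so that $\kappa_1=1$, and first let $(\kappa_2,\kappa_3,\kappa_4)=(1,4,1)$. The real parts obey
\begin{align*}
\dot r_1&=-r_1+r_2-r_3+r_5, & \dot r_2&=r_1-r_2-r_3+r_5, & \dot r_3&=4(r_1+r_2-r_3),\\
\dot r_4&=r_1+r_3-r_4, & \dot r_5&=\kappa_5(2r_1+4r_2-2r_4-r_5).
\end{align*}
For $\kappa_5=0$ the eigenvalues are $-2$, $-2\pm2\ii$, $-1$ and a simple zero. The null vector is $(\frac12,\frac12,1,\frac32,1)$, whatever the values of $\kappa_2,\kappa_3,\kappa_4$. Inserting it into the last equation shows that the zero eigenvalue moves to $-\kappa_5+O(\kappa_5^2)$, uniformly for $(\kappa_2,\kappa_3,\kappa_4)$ near $(1,4,1)$.

For $\kappa_5=0$ the imaginary parts obey $\dot v_5=0$ and
\begin{align*}
\dot v_1&=-v_1+3v_2+v_3-v_5, & \dot v_2&=3v_1-v_2+v_3+v_5,\\
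\dot v_3&=-4(v_1+v_2+v_3), & \dot v_4&=-v_1-v_3-v_4 .
\end{align*}
Modulo the two directions of the phase symmetry, coordinates are $\psi_1=v_2-v_1-v_5/2$, $\psi_2=v_1+v_2+v_3$ and $\psi_3=v_4-v_2$. They satisfy
\[
\dot\psi_1=-4\psi_1,\qquad\dot\psi_2=-2\psi_2,\qquad\dot\psi_3=2\psi_1-2\psi_2-\psi_3 .
\]
This system is stable and remains so for nearby dampings. Hence all eight eigenvalues transverse to the torus have negative real part if $\kappa_5>0$ and $(\kappa_2,\kappa_3,\kappa_5)/\kappa_1$ is close to $(1,4,0)$; recall that $\kappa_4=\kappa_2$.

\end{document}
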